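# Interdicting Packing Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of *Semidefinite Packing Interdiction* consists of a packing SDP $\max\{c^\intercal x \mid \sum_j x_jA_j\preceq I,\ x\ge0\}$, a cost for deleting each variable, and a budget. The aim is to delete variables within the budget so that the value of the SDP becomes as small as possible. Dinitz and Gupta gave a polylogarithmic approximation for diagonal matrices, that is, for packing LPs. We ask what happens for general matrices. If every $A_j$ is supported on at most $q$ coordinates, for fixed $q\ge2$, we give a $(4q-1)$-approximation, and we show that $4q-4-\epsilon$ is hard under the Small-Set Expansion Hypothesis. For arbitrary $d\times d$ positive semidefinite matrices we give an $O(\sqrt d)$-approximation, and we show that $d^{1/2-\epsilon}$ is hard under the Planted Clique Hypothesis. The algorithms are deterministic and never exceed the budget. The lower bounds hold for matrices of rank one.

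## 1 Introduction

An *interdiction* problem asks how much damage a limited budget can do to an optimization problem. Motivated by Zenklusen's work on matchings [1], Dinitz and Gupta [2] posed this question for packing LPs, where the damage consists of deleting variables. They gave an $O(\log q\cdot\min\{q,\log k\})$-approximation when the constraint matrix has at most $q$ nonzeros per column and $k$ per row. Later work has treated other linearly constrained problems, including those with $\{0,1\}$ objectives [3] and integer knapsack problems [4,5].

Packing LPs are the diagonal case of *packing SDPs*, which have the form $\max\{c^\intercal x\mid\sum_jx_jA_j\preceq I,\ x\ge0\}$ with $d\times d$ matrices $A_j\succeq0$. Much of the algorithmic theory of packing LPs extends to these programs (see e.g. [6,7]). Does interdiction extend as well? We call the resulting problem *Semidefinite Packing Interdiction*, or SPI. As in the linear case, it is dual to a partial covering problem: find $X\succeq0$ of minimum trace that satisfies the constraints $\langle A_j,X\rangle\ge c_j$, apart from some whose total cost fits in the budget.

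Here are two examples. In *Laplacian interdiction* the $A_j$ are the Laplacians of the edges of a graph. The covering problem is then to embed the vertices as vectors of least total squared norm, so that every edge outside a budgeted set has at least a prescribed length. In *multicasting with admission control* a transmitter with $d$ antennas chooses a signal covariance $X$, spends power $\operatorname{tr}X$, and serves user $j$ if $h_j^*Xh_j\ge c_j$ (see [8] for the channel model). The goal is to serve a given number of users with the least power.

To our knowledge the approximability of SPI has not been studied. Call an instance *$q$-column-sparse* if each $A_j$ is supported on at most $q$ coordinates, and *$k$-row-sparse* if each coordinate lies in at most $k$ supports. For diagonal matrices these are the parameters of [2]. Two bounds are immediate. Replacing each matrix by its diagonal loses a factor $q$, so [2] gives the ratio $O(q\log q\cdot\min\{q,\log k\})$. Replacing each matrix by its trace gives the ratio $d$.

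Our main result determines the best ratio in terms of $q$ to within an additive 3, assuming the Small-Set Expansion Hypothesis (SSEH) [9]. Both hypotheses that we use are stated in Section 4.

**Theorem 1.** *(a) For every fixed $q\ge2$, $q$-column-sparse SPI has a polynomial time $(4q-1)$-approximation algorithm. When $q$ is part of the input, it has a polynomial time $O(q)$-approximation algorithm.*

*(b) Under SSEH, for all fixed $q\ge2$ and $\epsilon>0$, it is NP-hard to approximate $q$-column-sparse SPI within $4q-4-\epsilon$.*

For dense matrices one can do much better than setting $q=d$, but a polynomial loss remains.

**Theorem 2.** *(a) SPI has a polynomial time $O(\sqrt d)$-approximation algorithm.*

*(b) Under the Planted Clique Hypothesis, SPI has no polynomial time $d^{1/2-\epsilon}$-approximation algorithm for any fixed $\epsilon>0$.*

For row sparsity a simple algorithm is already optimal under SSEH.

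**Theorem 3.** *(a) For every fixed $\epsilon>0$, $k$-row-sparse SPI has a polynomial time $(1+\epsilon)k$-approximation algorithm.*

*(b) Under SSEH, for all fixed $k\ge2$ and $\epsilon>0$, it is NP-hard to approximate $k$-row-sparse SPI within $k-\epsilon$.*

Each lower bound concerns one parameter and leaves the other two unrestricted. All three hold for rank-one matrices with unit weights and unit costs. This contrasts with the linear case, where rank one means $q=1$. Parts (a) of Theorems 1 and 2 apply directly to our examples.

**Corollary 1.** *In polynomial time, Laplacian interdiction can be approximated within 7, and multicasting with admission control within $O(\sqrt d)$.*

The closest work is that of Dinitz and Gupta, and we keep their plan of comparing the covering program with a fractional set cover instance. Both steps of the plan have to change. Their reduction uses the fact that a linear constraint is a sum of one-variable terms. Their rounding, which follows Könemann, Parekh and Segev [10], finds an integral cover and so pays the integrality gap of set cover. We give two reductions that handle off-diagonal terms. We then round the set cover relaxation and the SDP *together*, losing only an additive constant and the cost of one set.

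Several ingredients come from elsewhere. Scaling up a relaxed solution is the basis of bicriteria algorithms for chance-constrained covering [11]. Separating highly covered elements from the rest is a known approach to partial set cover [12,13], and pipage rounding is due to Ageev and Sviridenko [14]. The constant $4(q-1)$ comes from an extremal problem on sums of dependent random variables. Our upper bound uses the piecewise linear test functions of Embrechts and Puccetti [15], and our lower bound uses the extremal couplings of [16,17].

Rank-one instances are also related to sparse PCA. For that problem, Chan, Papailiopoulos and Rubinstein [18] use input columns as candidate solutions and derive hardness from random walks on small-set expansion instances. Lemma 4 and Theorem 3(b) use similar ideas. Reductions from planted clique to sparse eigenvalue problems go back to [19,20].

## 2 Semidefinite Interdiction and Partial Covering

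An instance of SPI consists of nonzero rational positive semidefinite matrices $A_1,\dots,A_m\in\mathbb R^{d\times d}$, rational weights $c_j>0$, integer costs $r_j\ge0$ and an integer budget $B\ge0$. We call $j\in[m]$ a *column*. Dividing $A_j$ by $c_j$, we assume that $c_j=1$. For $S\subseteq[m]$ let

$$\Phi(S):=\max\Big\{\sum_{j\in S}x_j\ \Big|\ \sum_{j\in S}x_jA_j\preceq I,\ x\ge0\Big\}.$$

We must choose the set $S$ of surviving columns, subject to $r(S)\ge T:=r([m])-B$, so as to minimize $\Phi(S)$. We write $OPT$ for the minimum. We assume $T>0$, since otherwise everything can be deleted.

The *support* of $A_j$ is $\{i:(A_j)_{ii}\ne0\}$. The rows and columns of $A_j$ outside its support vanish. Complex Hermitian instances, such as multicasting, become real instances of dimension $2d$ under the usual identification of $\mathbb C^d$ with $\mathbb R^{2d}$.

### 2.1 Partial Covering SDPs

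Write $\langle A,X\rangle=\operatorname{tr}(AX)$. A matrix $X\succeq0$ *covers* the columns in $\operatorname{cov}(X):=\{j:\langle A_j,X\rangle\ge1\}$. It is *feasible* if $r(\operatorname{cov}(X))\ge T$.

**Lemma 1.** *$OPT$ is the minimum trace of a feasible matrix. For any feasible $X$, the set $\operatorname{cov}(X)$ is a solution to SPI of value at most $\operatorname{tr}X$.*

*Proof.* The dual of the program defining $\Phi(S)$ is $\min\{\operatorname{tr}X\mid X\succeq0,\ S\subseteq\operatorname{cov}(X)\}$. Both programs are strictly feasible, so their optima are equal and attained. ∎

It therefore suffices to find a feasible matrix of small trace. We have $1/\max_j\operatorname{tr}A_j\le OPT\le d/\min_j\operatorname{tr}A_j$, and multiplying all the $A_j$ by a scalar divides $OPT$ by that scalar. By trying powers of $1+\epsilon$ we may assume

$$(1+\epsilon)^{-2}\le OPT\le(1+\epsilon)^{-1}.\tag{2.1}$$

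The number of trials is polynomial in $1/\epsilon$ and the input size. Whenever we guess, we run the algorithm on every guess and return the best feasible output.

### 2.2 Fractional Covers

Let $\mathcal C$ be a list of subsets of $[m]$ with costs $w_C\ge0$. A *fractional cover* of $S$ is a vector $p\ge0$ with $\sum_{C\ni j}p_C\ge1$ for all $j\in S$. Let $\tau_{\mathcal C}(S)$ be the least cost $\sum_Cw_Cp_C$ of such a cover. By LP duality,

$$\tau_{\mathcal C}(S)=\sup\{z(S)\mid z\in\mathbb R^S_{\ge0},\ z(C\cap S)\le w_C\ \ \forall C\in\mathcal C\}.\tag{2.2}$$

## 3 Algorithms for Semidefinite Partial Covering

We first construct short lists $\mathcal C$ in which the optimal set has a cheap fractional cover. We then show how to use such a list without knowing the optimal set.

### 3.1 Reductions to Fractional Set Cover

**Sparse Matrices.** Let $D\succeq0$ be diagonal. For $j\notin\operatorname{cov}(D)$ let $\kappa_j:=1-\langle A_j,D\rangle>0$. Define $C_{i,t}:=\operatorname{cov}(D+te_ie_i^\intercal)$, with cost $t$. As $t$ grows, this set changes only at the *breakpoints* $t=\kappa_j/(A_j)_{ii}$. Let $\mathcal C(D,L)$ consist of the sets $C_{i,t}$ for which $t\le L$ and $t$ is zero or a breakpoint for $i$. This list has at most $(m+1)d$ members.

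**Lemma 2.** *Let the instance be $q$-column-sparse with $q\ge2$, let $\theta=\frac1{2(q-1)}$, and let $X\succeq0$.*

*(a) Let $x_i\ge X_{ii}$ for all $i$, and let $H\subseteq[d]$. Let $D$ be diagonal with $D_{ii}=x_i/\theta$ for $i\in H$ and $D_{ii}=0$ otherwise. If $L\ge0$ and $L\ge x_i/\theta^2$ for all $i\notin H$, then*
$$\tau_{\mathcal C(D,L)}(\operatorname{cov}(X))\le4(q-1)\sum_{i\notin H}x_i.$$

*(b) If $\operatorname{tr}X\le1$, then $\tau_{\mathcal C(0,4q)}(\operatorname{cov}(X))\le16(q-1)$.*

*Proof.* (a) Let $\Theta$ be uniform on $[\theta,1/2]$, which is a single point if $q=2$. Then $\mathbb E[\Theta^{-2}]=2/\theta=4(q-1)$. Buy $\operatorname{cov}(D)$ at cost zero. For each $i\notin H$, spread one unit of mass over the sets $C_{i,t}$ according to the law of $t=x_i/\Theta^2$. The cost is $4(q-1)\sum_{i\notin H}x_i$. Lowering each $t$ to the nearest breakpoint or to zero leaves the set unchanged and puts it in $\mathcal C(D,L)$.

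It remains to check that each $j\in\operatorname{cov}(X)\setminus\operatorname{cov}(D)$ receives mass at least 1. Put $\kappa=\kappa_j$ and $a_i=\sqrt{(A_j)_{ii}x_i}$. Every positive semidefinite matrix $Y$ satisfies $|Y_{il}|\le\sqrt{Y_{ii}Y_{ll}}$, so

$$1\le\langle A_j,X\rangle\le\Big(\sum_ia_i\Big)^2.$$

Suppose that $h$ coordinates of the support of $A_j$ lie in $H$, and let $b=h\theta\le q\theta\le1$. We have $\sum_{i\in H}a_i^2=\theta(1-\kappa)$. Two applications of Cauchy–Schwarz give

$$\sum_{i\in H}a_i\le\sqrt{b(1-\kappa)}\le1-\sqrt{(1-b)\kappa}.$$

The middle expression is less than 1, so the support is not contained in $H$, and $h\le q-1$. For the at most $q-h$ support coordinates outside $H$, put $\sigma_i=a_i/\sqrt\kappa$. Then

$$\sum_i\sigma_i\ge\sqrt{1-b}\ge1-h\theta.$$

Column $j$ lies in $C_{i,x_i/\Theta^2}$ exactly when $\Theta\le\sigma_i$, so it receives mass $\sum_i\Pr[\Theta\le\sigma_i]$. This is at least 1 if some $\sigma_i\ge1/2$, which is always the case when $q=2$. Otherwise

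$$\sum_i\Pr[\Theta\le\sigma_i]\ge\sum_i\frac{\sigma_i-\theta}{1/2-\theta}\ge\frac{1-h\theta-(q-h)\theta}{1/2-\theta}=1,$$

where the last step uses $(q-1)\theta=1/2$.

(b) Use the same construction with $H=\emptyset$ and $x_i=4X_{ii}$. Now $\sum_ia_i\ge2$ for every $j\in\operatorname{cov}(X)$. By Cauchy–Schwarz, the coordinates with $(A_j)_{ii}<1/(4q)$ contribute at most $\sqrt{q/(4q)}\cdot\sqrt4=1$ to this sum. So the argument above gives $j$ mass at least 1 from the other coordinates alone. For these coordinates the breakpoint $1/(A_j)_{ii}$ is at most $4q$, so we may replace each $t$ by $\min\{t,4q\}$. ∎

**General Matrices.** For dense instances we use the input matrices themselves in place of the coordinate directions. This works because columns that can be covered together cheaply must have large inner products with one another. The square root in the next lemma is what avoids a logarithmic loss.

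**Lemma 3.** *Let $X\succeq0$ with $\operatorname{tr}X\le1$. For every probability distribution $\mu$ on $\operatorname{cov}(X)$,*
$$Q:=\sum_{j,l}\mu_j\mu_l\sqrt{\langle A_j,A_l\rangle}\ \ge\ \frac2\pi.$$

*Proof.* For $u\in\mathbb R^d$ let $v_j=A_ju/\sqrt{u^\intercal A_ju}$, with $v_j=0$ if the denominator vanishes. By Cauchy–Schwarz, $v_jv_j^\intercal\preceq A_j$, and so $(v_j^\intercal v_l)^2\le\langle A_j,A_l\rangle$. Hence $\|\sum_j\mu_jv_j\|^2\le Q$, and

$$\sum_j\mu_j\sqrt{u^\intercal A_ju}=u^\intercal\sum_j\mu_jv_j\le\|u\|\sqrt Q.\tag{3.1}$$

Now let $u$ be a centered Gaussian vector with covariance $X$, so that $\mathbb E\|u\|\le1$. The variable $u^\intercal A_ju$ is distributed as $\sum_i\alpha_ig_i^2$, where the $g_i$ are standard Gaussians and the $\alpha_i\ge0$ are the eigenvalues of $X^{1/2}A_jX^{1/2}$. For $j\in\operatorname{cov}(X)$ their sum $\alpha$ is at least 1. By concavity,

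$$\mathbb E\sqrt{u^\intercal A_ju}\ge\sqrt\alpha\sum_i\frac{\alpha_i}{\alpha}\,\mathbb E|g_i|\ge\sqrt{2/\pi}.$$

Taking expectations in (3.1) proves the lemma. ∎

Let $s=\lceil\sqrt d\rceil$. Consider the matrix $I/s$ and all matrices $A_l/\langle A_j,A_l\rangle$ with nonzero denominator. For each such matrix $Y$ of trace at most $10s$, put the set $\operatorname{cov}(Y)$ in a list $\mathcal G$, with cost $\operatorname{tr}Y$.

**Lemma 4.** *If $X\succeq0$ and $\operatorname{tr}X\le1$, then $\tau_{\mathcal G}(\operatorname{cov}(X))\le11s$.*

*Proof.* The matrix $I/s$ has trace at most $s$ and covers every column with $\operatorname{tr}A_j\ge s$. Let $S$ be the rest of $\operatorname{cov}(X)$, and let $z\ne0$ be feasible in (2.2). It suffices to show that $z(S)\le10s$.

Apply Lemma 3 to $\mu=z/z(S)$. It gives a column $l\in S$ with $\sum_j\mu_j\sqrt{\langle A_j,A_l\rangle}\ge2/\pi$. Let

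$$M:=\max_{t>0}\ t\cdot\mu\{j:\langle A_j,A_l\rangle\ge t\},$$

and fix a maximizer $t$ of the form $\langle A_j,A_l\rangle$. Integrating the tail of $\sqrt{\langle A_j,A_l\rangle}$ gives

$$\frac2\pi\le\int_0^\infty\min\{1,M/u^2\}\,du=2\sqrt M.$$

Thus $t\ge M\ge\pi^{-2}>1/10$. The matrix $A_l/t$ has trace at most $s/t\le10s$, so its set belongs to $\mathcal G$. This set has $\mu$-measure $M/t$. Its constraint in (2.2) gives $z(S)M/t\le s/t$, and so $z(S)\le10s$. ∎

### 3.2 Rounding Two Relaxations Together

Suppose that column $j$ is covered to the extent $y_j\in[0,1]$ both by a matrix $X$ of trace 1 and by a fractional choice of sets of cost $\rho$. The matrix $\gamma X$ covers every column with $y_j\ge1/\gamma$. Sampling the sets at rate $\lambda$ misses column $j$ with probability at most $e^{-\lambda y_j}$. The first method is efficient for large $y_j$ and the second for small $y_j$. The next lemma splits a fixed total $\gamma+\lambda\rho$ between them.

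**Lemma 5.** *Let $\rho\ge2$, $R=\rho+2.9$ and $\lambda(\gamma)=(R-\gamma)/\rho$. There is a random variable $\gamma\in[1,R]$ such that, for all $y\in[0,1]$,*
$$\mathbb E\big[\mathbf 1\{\gamma y<1\}\,e^{-\lambda(\gamma)y}\big]\le1-y.$$

*Proof.* Let $\gamma=\min\{\Gamma,R\}$, where $\Pr[\Gamma\ge t]=t^{-2}$ for $t\ge1$. The cases $y=0$ and $y=1$ are trivial. For $0<y<1$, let $E$ be the event $\gamma y<1$. Then $\mathbb E[\gamma\mid E]\le\mathbb E[\Gamma]=2$.

For $0\le t\le1/2$ we have $e^t\le1+t+0.6t^2$. On $E$ we apply this to $t=\gamma y/\rho\le1/\rho$ and obtain

$$\mathbb E\big[e^{-\lambda(\gamma)y}\mid E\big]\le e^{-Ry/\rho}\Big(1+\frac{2y}{\rho}\Big(1+\frac{0.6}\rho\Big)\Big)\le e^{-(1+\beta)y},\qquad\beta:=\frac{0.9\rho-1.2}{\rho^2}.$$

The inequality $\beta\ge\frac1{2(R-1)}$ is equivalent to $0.8\rho^2+1.02\rho\ge4.56$, and so holds for $\rho\ge2$.

If $y\ge1/R$, then $\Pr[E]=1-y^2$, and $(1-y^2)e^{-y}\le1-y$. If $y<1/R$, then

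$$-\ln(1-y)\le y\Big(1+\frac y{2(1-y)}\Big)\le y\Big(1+\frac1{2(R-1)}\Big)\le(1+\beta)y,$$

so $e^{-(1+\beta)y}\le1-y$. ∎

**Lemma 6.** *We are given a rational $\rho\ge2$ and a list $\mathcal C$ whose sets cost at most $L$ each. Suppose that some feasible $X^*$ satisfies $\operatorname{tr}X^*\le1$ and $\tau_{\mathcal C}(\operatorname{cov}(X^*))\le\rho$. Then in deterministic polynomial time we can find $X'\succeq0$ and $\mathcal F\subseteq\mathcal C$ with*
$$r\Big(\operatorname{cov}(X')\cup\bigcup_{C\in\mathcal F}C\Big)\ge T\qquad\text{and}\qquad\operatorname{tr}X'+w(\mathcal F)\le\rho+2.9+L.$$

*Proof.* Consider the concave maximization problem

$$\begin{aligned}\max\quad&\sum_jr_jy_j,\qquad\text{where } y_j:=\min\Big\{1,\ \langle A_j,X\rangle,\ \sum_{C\ni j}p_C\Big\}\\ s.t.\quad&X\succeq0,\quad\operatorname{tr}X\le1\\&p\in[0,1]^{\mathcal C},\quad w^\intercal p\le\rho.\end{aligned}\tag{3.2}$$

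By assumption its value is at least $T$. The ellipsoid method finds a rational feasible point $(X,p)$ of value at least $T-1/2$. By Lemma 5 and averaging, some $\gamma\in[0,R]$ satisfies

$$\sum_{j:\gamma y_j<1}r_je^{-\lambda(\gamma)y_j}\le\sum_jr_j(1-y_j)\le B+\tfrac12.\tag{3.3}$$

Lowering $\gamma$ to the nearest element of $\{0\}\cup\{1/y_j:y_j>0\}$ preserves (3.3), so we can guess $\gamma$ among $m+1$ values. Let $X'=\gamma X$. It covers all columns with $\gamma y_j\ge1$.

For the other columns, put $\bar p_C=\min\{1,\lambda(\gamma)p_C\}$ and

$$U(\bar p):=\sum_{j:\gamma y_j<1}r_j\prod_{C\ni j}(1-\bar p_C).$$

Then $U(\bar p)\le B+1/2$ by (3.3), and $\operatorname{tr}X'+w^\intercal\bar p\le\gamma+\lambda(\gamma)\rho=R$.

We now apply pipage rounding. First set $\bar p_C=1$ whenever $w_C=0$. While two coordinates $C,C'$ are fractional, consider the line through $\bar p$ in the direction $e_C/w_C-e_{C'}/w_{C'}$. Along this line the cost is constant, and $U$ is a polynomial of degree at most two whose quadratic coefficient is nonpositive. So we can move in one of the two directions until a coordinate becomes integral, without increasing $U$.

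If one fractional coordinate remains, round it up, which costs at most $L$. The result is the indicator vector of a sublist $\mathcal F$. Its $U$-value is an integer, hence at most $B$. This value bounds the total interdiction cost of the columns left uncovered. ∎

### 3.3 Combining the Pieces

Throughout, $X^*$ is a feasible matrix of trace $OPT$.

*Proof of Theorem 1(a).* Assume (2.1) with $\epsilon=1/(200q)$. Let $x_i$ be $X^*_{ii}$ rounded up to an integer power of $1+\epsilon$, with $x_i=0$ if $X^*_{ii}=0$. Then $\sum_ix_i\le1$. The set $H=\{i:x_i>1/(100q^2)\}$ has at most $100q^2$ elements, so we can guess $H$ and $(x_i)_{i\in H}$ among $(qd)^{O(q^2)}$ possibilities.

The guess determines the matrix $D$ of Lemma 2(a), and $\operatorname{tr}D=2(q-1)\sum_{i\in H}x_i\le2(q-1)$. Put $\rho=4(q-1)-\operatorname{tr}D\ge2$ and $L=0.04$. For $i\notin H$ we have $x_i/\theta^2\le L$. Therefore

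$$\tau_{\mathcal C(D,L)}(\operatorname{cov}(X^*))\le4(q-1)\Big(1-\sum_{i\in H}x_i\Big)\le\rho.$$

Apply Lemma 6 and output $D+X'+\sum_{C_{i,t}\in\mathcal F}te_ie_i^\intercal$. This matrix is feasible. Its trace is at most

$$\operatorname{tr}D+\rho+2.94=4q-1.06\le(4q-1.06)(1+\epsilon)^2\,OPT\le(4q-1)\,OPT.$$

When $q$ is not fixed, take $\epsilon=1$ and $D=0$, and use Lemma 2(b). Lemma 6, with $\rho=16(q-1)$ and $L=4q$, gives a feasible matrix of trace at most $20q\le80q\cdot OPT$. ∎

*Proof of Theorem 2(a).* Assume (2.1) with $\epsilon=1$. By Lemma 4 we may apply Lemma 6 to $\mathcal G$, with $\rho=11s$ and $L=10s$. Add to $X'$ the matrices that define the sets of $\mathcal F$. The sum is feasible and has trace at most $21s+2.9=O(\sqrt d)\cdot OPT$. ∎

*Proof of Theorem 3(a).* Let $W(S)=\sum_{j\in S}1/\|A_j\|$, where $\|\cdot\|$ is the operator norm. Every feasible packing has $x_j\le1/\|A_j\|$, so $\Phi(S)\le W(S)$. Conversely, $A_j/\|A_j\|$ is dominated by the coordinate projection onto its support, and these projections sum to at most $kI$. So $x_j=1/(k\|A_j\|)$ is feasible, and $\Phi(S)\ge W(S)/k$. Minimizing $W(S)$ subject to $r(S)\ge T$ is a minimum knapsack problem. It has an FPTAS, and the norms can be computed to any required accuracy. ∎

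*Remark.* The linear dependence on $q$ is caused by the off-diagonal entries. For comparison, suppose that all the $A_j$ are diagonal, assume (2.1) with $\epsilon=1$, and put $x_i=X^*_{ii}$. As in [2, Lemma 2], spread one unit of mass over the sets $C_{i,t}$ with $D=0$, so that the mass at or above $t$ is $\min\{1,2x_i/t\}$ for $t\le\min\{4,4qx_i\}$, and zero for larger $t$. The terms $(A_j)_{ii}x_i$ lost to the cutoff total at most $1/2$. So this is a fractional cover of $\operatorname{cov}(X^*)$ of cost $O(\log q)$, and Lemma 6 applies with $L=4$.

## 4 Hardness of Semidefinite Interdiction

The value $\Phi(S)$ of a solution can be computed to any required accuracy. To rule out an approximation ratio, it therefore suffices to produce a gap in $OPT$.

### 4.1 Small-Set Expansion

Let $G$ be a $\Delta$-regular graph on $n$ vertices with random walk matrix $P$. SSEH [9] states that for every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish the following cases.

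- *Yes:* some set $S$ of $\delta n$ vertices has $\mathbf 1_S^\intercal P\mathbf 1_S\ge(1-\eta)\delta n$.
- *No:* every set $S$ of $\delta n$ vertices has $\mathbf 1_S^\intercal P\mathbf 1_S\le\eta\delta n$.

We may assume that $\eta<1$ and $\delta n\ge2$.

**Lemma 7.** *In the No case, if $M\ge1$ and $|U|\le M\delta n$, then $\|P\mathbf 1_U\|^2\le9M^2\eta^{1/3}\delta n$.*

*Proof.* If $K\ge1$ and $|W|\le K\delta n$, then $\mathbf 1_W^\intercal P\mathbf 1_W\le2K^2\eta\delta n$. For $|W|\le\delta n$ this follows by enlarging $W$. Otherwise it holds because a random $\delta n$-subset of $W$ contains any two given vertices of $W$ with probability at least $1/(2K^2)$.

Let $\beta=\eta^{1/3}$ and $W=U\cup\{v:(P\mathbf 1_U)_v\ge\beta\}$. The entries of $P\mathbf 1_U$ lie in $[0,1]$ and sum to $|U|$. Hence $|W|\le2M\delta n/\beta$, and

$$\|P\mathbf 1_U\|^2\le\beta|U|+\mathbf 1_W^\intercal P\mathbf 1_W\le(\beta M+8M^2\eta/\beta^2)\,\delta n\le9M^2\eta^{1/3}\delta n.\qquad∎$$

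### 4.2 Column Sparsity

We need a distribution on coefficient vectors for which Lemma 2 is tight. Its construction uses the following theorem of Wang and Wang [16].

> Let $\nu$ be a distribution on $[a,b]$ with a decreasing density and with mean at least $a+(b-a)/q$. Then there are $q$ random variables, each with law $\nu$, whose sum is almost surely constant.

**Lemma 8.** *For every $q\ge2$ and $\epsilon>0$ there is a finite multiset $\Sigma$ of rational vectors in $(0,1]^q$, each with coordinate sum at least 1, such that for uniformly random $\sigma\in\Sigma$ and all $t>0$,*
$$\sum_{i=1}^q\Pr[\sigma_i\ge t]\le\frac{1+\epsilon}{4(q-1)t^2}.$$

*Proof.* Let $u_0=\frac1{q(q-1)}$ and $\xi(u)=\frac12\sqrt{u_0/u}$. For $u$ uniform on $(0,1]$ we have $q\Pr[\xi(u)\ge t]\le\frac1{4(q-1)t^2}$. Following [16,17], we first construct a random vector $\sigma$ with sum at least 1 such that a uniformly random coordinate of $\sigma$ has the law of $\xi(u)$. Note that $\xi(u_0)=1/2$ and $\xi(1-1/q)=\frac1{2(q-1)}=\theta$.

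With probability $qu_0=1/(q-1)$, pick $u$ uniformly from $(0,u_0]$. Set $\sigma_1=\xi(u)$ and $\sigma_2=\dots=\sigma_q=\xi(1-(q-1)u)$. The sum equals 1 at $u=u_0$. Its derivative in $u$ is a positive multiple of

$$-u^{-3/2}+(q-1)^2\big(1-(q-1)u\big)^{-3/2}.$$

This is nonpositive, since $1-(q-1)u\ge(q-1)^2u$. So the sum is at least 1. This case accounts exactly for the ranges $(0,u_0]$ and $[1-1/q,1]$ of the argument of $\xi$. If $q=2$ nothing remains.

For $q\ge3$, the remaining range gives the law with density proportional to $t^{-3}$ on $[\theta,1/2]$. Its mean is

$$\frac2{1/\theta+2}=\frac1q=\theta+\frac{1/2-\theta}q.$$

By the quoted theorem, $q$ variables with this law can be coupled to have a constant sum, which must be 1. We use this coupling with the remaining probability.

Finally, cap the coordinates at 1, round them up to a fine rational grid, and approximate the resulting finitely many probabilities by rationals. The sums remain at least 1. Since $\xi\ge\xi(1)>0$, the tail bound grows by a factor arbitrarily close to 1. ∎

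*Proof of Theorem 1(b).* Fix $\epsilon\in(0,1)$ and the multiset $\Sigma$, and let $\eta$ be small in terms of $q$ and $\epsilon$. The coordinates of our instance are the vertices of $G$. There is one column for each choice of

- a vertex $v$,
- an ordered $q$-tuple of edges at $v$, with repetitions allowed, whose other ends we call $u_1,\dots,u_q$, and
- a vector $\sigma\in\Sigma$.

Its matrix is $aa^\intercal$, where $a=\sum_i\sigma_ie_{u_i}$. All costs are 1, and $T=\lceil(1-q\eta)\delta m\rceil$. The instance is $q$-column-sparse and has polynomial size. In a random column, each $u_i$ is a uniform vertex independent of $\sigma$.

In the Yes case, $\mathbf 1_S\mathbf 1_S^\intercal$ covers every column with $u_1,\dots,u_q\in S$. By a union bound, the fraction of such columns is at least

$$\Pr[v\in S]-q\Pr[v\in S,\ u_1\notin S]\ge(1-q\eta)\delta.$$

Thus $OPT\le\delta n$.

In the No case, let $X$ be feasible. We bound $\operatorname{tr}X$ from below, and may assume that $\operatorname{tr}X\le4q\delta n$. Let $\ell_u=\sqrt{X_{uu}}$ and $U=\{u:\ell_u\ge\epsilon/q\}$. Then $|U|\le M\delta n$ with $M=4q^3/\epsilon^2$. By Lemma 7, the fraction of columns in which $u_i\in U$ for two different indices $i$ is at most

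$$q^2\|P\mathbf 1_U\|^2/n\le9q^2M^2\eta^{1/3}\delta.$$

Consider any other covered column. The triangle inequality gives $1\le\sqrt{a^\intercal Xa}\le\sum_i\sigma_i\ell_{u_i}$. The terms with $u_i\notin U$ total at most $\epsilon$, so a single term is at least $1-\epsilon$. By Lemma 8, the fraction of columns with such a term is at most

$$\frac1n\sum_u\sum_{i=1}^q\Pr[\sigma_i\ell_u\ge1-\epsilon]\le\frac{(1+\epsilon)\operatorname{tr}X}{4(q-1)(1-\epsilon)^2\,n}.$$

Since $X$ is feasible, the two fractions add up to at least $(1-q\eta)\delta$. Hence

$$\operatorname{tr}X\ge4(q-1)\,\frac{(1-\epsilon)^2}{1+\epsilon}\,\big(1-q\eta-9q^2M^2\eta^{1/3}\big)\,\delta n.$$

Choosing first $\epsilon$ and then $\eta$ small brings the gap arbitrarily close to $4(q-1)$. ∎

### 4.3 Row Sparsity

Here we exchange the roles of vertices and tuples.

*Proof of Theorem 3(b).* There is one coordinate for each vertex $v$ and each ordered $k$-tuple of edges at $v$, with repetitions allowed and with other ends $u_1,\dots,u_k$. There is one column $a_ua_u^\intercal$ of unit cost for each vertex $u$. The entry of $a_u$ at the coordinate above is $|\{i:u_i=u\}|/\sqrt{k\Delta^k}$. The matrices are rational and the instance is $k$-row-sparse. Counting pairs of equal and of distinct indices separately shows that the Gram matrix of the $a_u$ is

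$$I+(k-1)P^2.$$

Let $\alpha=3\eta^{1/6}$ and $T=\lceil(1-\alpha)\delta n\rceil$.

In the Yes case, Cauchy–Schwarz gives $\mathbf 1_S^\intercal P^2\mathbf 1_S\ge(1-2\eta)\delta n$. Since $2\eta\le\alpha^2$, Markov's inequality shows that at least $T$ vertices $u\in S$ have $(P^2\mathbf 1_S)_u\ge1-\alpha$. The vector $z=\sum_{u\in S}a_u$ satisfies $\|z\|^2\le k\delta n$, and $z^\intercal a_u\ge k(1-\alpha)$ for each of these vertices. Scaling $zz^\intercal$ gives

$$OPT\le\frac{\delta n}{k(1-\alpha)^2}.$$

In the No case, let $S'$ be any set of $T\le\delta n$ columns. By Lemma 7, $\mathbf 1_{S'}^\intercal P^2\mathbf 1_{S'}\le\alpha^2\delta n$. So at least $(1-2\alpha)\delta n$ vertices $u\in S'$ have $(P^2\mathbf 1_{S'})_u\le\alpha$. Their Gram matrix is nonnegative with row sums at most $1+k\alpha$, and hence has norm at most $1+k\alpha$. Setting $x_u=1/(1+k\alpha)$ on these vertices is a feasible packing, so

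$$OPT\ge\frac{(1-2\alpha)\delta n}{1+k\alpha}.$$

The gap tends to $k$ as $\eta\to0$. ∎

### 4.4 Dimension

The Planted Clique Hypothesis concerns two distributions: $G(n,1/2)$, and the same graph with a clique added on $\lceil n^{1/2-\epsilon}\rceil$ random vertices. It states that for each fixed $\epsilon\in(0,1/2)$, no randomized polynomial time algorithm identifies the distribution with probability at least $2/3$ in both cases.

We also use the restricted isometry property of bounded orthonormal systems, due to Rudelson and Vershynin [21], in the following form [22, Theorem 12.31].

> Let $f_1,\dots,f_m$ be orthonormal functions on a probability space, with $|f_j|\le1$. Let $v_j\in\mathbb R^d$ list the values of $f_j$ at $d$ independent random points, the same points for all $j$. With probability at least $1-m^{-\ln^3m}$, every set $J$ of at most $c_0d/\ln^4m$ indices satisfies $\|\sum_{j\in J}v_jv_j^\intercal\|\le2d$. Here $c_0>0$ is an absolute constant.

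*Proof of Theorem 2(b).* We may assume $\epsilon<1/3$. Take $n=2d$ and clique size $K=\lceil n^{(1-\epsilon)/2}\rceil$. Split the vertices into two fixed halves $V_1$ and $V_2$. For $i\in V_1$ and $u\in V_2$, let $M_{iu}=1$ if $iu$ is an edge and $M_{iu}=-1$ otherwise.

The coordinates of our instance are the vertices of $V_1$. For each three-element set $j\subseteq V_2$ there is a column $A_j=v_jv_j^\intercal$, where

$$v_j(i)=\prod_{u\in j}M_{iu}.$$

All costs are 1, and $T=d$.

Suppose there is no planted clique. The rows of $M$ are independent uniform points of $\{\pm1\}^{V_2}$, and the multilinear monomials of degree three are orthonormal and bounded by 1. Any $d$ columns can be split into $O(\ln^4d)$ groups of the size allowed by the quoted theorem. So with probability $1-o(1)$, every set $S$ of $d$ columns satisfies $\|\sum_{j\in S}A_j\|=O(d\ln^4d)$. A uniform packing on $S$ then shows that $OPT=\Omega(1/\ln^4d)$.

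Suppose there is a planted clique. With probability $1-o(1)$ it meets $V_1$ and $V_2$ in sets $K_1$ and $K_2$ of size at least $K/3$. Let $z=\mathbf 1_{K_1}/|K_1|$. Every triple $j\subseteq K_2$ has $z^\intercal v_j=1$. Since $\epsilon<1/3$, there are more than $d$ such triples when $d$ is large. So $zz^\intercal$ is feasible, and $OPT\le3/K$.

In the planted case, a $d^{1/2-\epsilon}$-approximation therefore returns a solution of value $O(d^{-\epsilon/2})$. This is $o(1/\ln^4d)$, so it distinguishes the two distributions. ∎

## References

1. Zenklusen, R.: Matching interdiction. Discrete Appl. Math. 158, 1676–1690 (2010)
2. Dinitz, M., Gupta, A.: Packing interdiction and partial covering problems. In: IPCO 2013. LNCS, vol. 7801, pp. 157–168 (2013)
3. Chestnut, S.R., Zenklusen, R.: Interdicting structured combinatorial optimization problems with {0,1}-objectives. Math. Oper. Res. 42, 144–166 (2017)
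4. Chen, L., Wu, X., Zhang, G.: Approximation algorithms for interdiction problem with packing constraints. In: ICALP 2022, article 39 (2022)
5. Weninger, N.: A simple (2+ε)-approximation for knapsack interdiction. arXiv:2604.21877 (2026)
6. Jain, R., Yao, P.: A parallel approximation algorithm for positive semidefinite programming. In: FOCS 2011 (2011)
7. Elbassioni, K., Makino, K.: Finding sparse solutions for packing and covering semidefinite programs. arXiv:1809.09698 (2018)
8. Sidiropoulos, N.D., Davidson, T.N., Luo, Z.-Q.: Transmit beamforming for physical-layer multicasting. IEEE Trans. Signal Process. 54, 2239–2251 (2006)
9. Raghavendra, P., Steurer, D.: Graph expansion and the unique games conjecture. In: STOC 2010, pp. 755–764 (2010)
10. Könemann, J., Parekh, O., Segev, D.: A unified approach to approximating partial covering problems. Algorithmica 59, 489–509 (2011)
11. Xie, W., Ahmed, S.: Bicriteria approximation of chance-constrained covering problems. Oper. Res. 68, 516–533 (2020)
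12. Inamdar, T., Varadarajan, K.: On partial covering for geometric set systems. In: SoCG 2018 (2018)
13. Chekuri, C., Quanrud, K., Zhang, Z.: On approximating partial set cover and generalizations. arXiv:1907.04413 (2019)
14. Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. 8, 307–328 (2004)
15. Embrechts, P., Puccetti, G.: Bounds for functions of dependent risks. Finance Stoch. 10, 341–352 (2006)
16. Wang, B., Wang, R.: The complete mixability and convex minimization problems with monotone marginal densities. J. Multivariate Anal. 102, 1344–1360 (2011)
17. Wang, R., Peng, L., Yang, J.: Bounds for the sum of dependent risks and worst Value-at-Risk with monotone marginal densities. Finance Stoch. 17, 395–417 (2013)
18. Chan, S.O., Papailiopoulos, D., Rubinstein, A.: On the worst-case approximability of sparse PCA. arXiv:1507.05950 (2015)
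19. Berthet, Q., Rigollet, P.: Complexity theoretic lower bounds for sparse principal component detection. In: COLT 2013 (2013)
20. Koiran, P., Zouzias, A.: Hidden cliques and the certification of the restricted isometry property. IEEE Trans. Inf. Theory 60, 4999–5006 (2014)
21. Rudelson, M., Vershynin, R.: On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61, 1025–1045 (2008)
22. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013)
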